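# The Variational Price of the Parametric Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close an ensemble trained on bootstrapped labels can be guaranteed to come to the Bayesian posterior. Each particle sees the labels after a Gaussian perturbation at the noise level of the likelihood, and its training is otherwise arbitrary. For every regression model with $n$ labels and finite prior output variance, some such ensemble halves the expected KL divergence from the prior to the posterior, and also brings it below $0.798\,n$. Both bounds come from a single curve, and ReLU networks show that every point of the curve is optimal. The factor one half is already optimal for a network with four units. If the particles may be reweighted using the clean labels, about $1.13^n$ of them suffice for every model, and this exponent is optimal too.

## 1 Introduction

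A popular way to quantify uncertainty is to train many models, each on a noisy copy of the labels and with a randomly shifted regularizer. For linear Gaussian models this gives exact posterior samples. Milios, Michiardi and Filippone [1] proposed a variational reading of the nonlinear case. The law of a trained particle is treated as an approximate posterior, which starts at the prior and is judged by its Kullback–Leibler (KL) divergence to the true posterior. They argued that training does not increase this divergence when the model has zero Hessian trace in its parameters almost everywhere, as ReLU networks do.

This raises a quantitative question: how much of the initial divergence can bootstrap training be guaranteed to remove? The particular algorithm of [1] admits no guarantee, because it can end at infinite divergence (Section 3). We therefore keep the label perturbation and optimize over everything else, including the loss, the prior perturbation, the optimizer and the stopping rule.

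Let $D_0$ be the expected divergence at the prior, and $D_*$ the least expected divergence of any such ensemble. Table 1 summarizes the answer.

**Table 1.** Optimal constants when the perturbation and the likelihood have the same variance, as in [1].

| Quantity | Attainable for every model | Asymptotically optimal for |
|---|---|---|
| $D_*/D_0$ | at most $1/2$ | a network with four ReLU units |
| $D_*/n$ | at most $1-\frac12\log\frac32=0.7972\ldots$ | one-hidden-layer ReLU networks |
| Particles needed with reweighting | $e^{\gamma n+O(\sqrt n)}$, $\gamma=0.1225\ldots$ | one-hidden-layer ReLU networks |

The extremal networks have one trainable parameter and satisfy the Hessian condition of [1]. We also give a smooth network, with all weights trainable and Hessian trace identically zero, on which a third of the initial divergence cannot be removed.

## 2 Related work

Optimizing a perturbed posterior is known as randomized maximum likelihood [2], and as randomized-prior or anchored ensembling [3, 4]. Its bias for nonlinear models is well known. Oliver [5] and Ba et al. [6] compute the density of its output and correct it by Metropolis steps or importance weights. He et al. [7] show that common ensembles of infinitely wide networks lack a posterior interpretation, and they modify the training to obtain one. These works study specific procedures. We know of no earlier bound on the best divergence attainable from perturbed labels.

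Our upper bounds average posteriors over data replicates, a parametric form of the bagged posterior [8]. The resampling argument follows the principle of Chatterjee and Diaconis [9] that the logarithm of the required sample size is the typical log-weight. Their result concerns a given proposal, whereas we find the minimax exponent over models and bootstrap proposals.

Our lower bounds use the threshold behavior of orthogonal and spherical codes, due to Shannon [10]. Codes that can be decoded at one noise level but not at a higher one also underlie the Gaussian wiretap channel [11]. The associated jump in estimation error is studied in [12, 13], and thresholds for high-order tensors in [14]. We borrow these constructions and the truncated second moment method. The new parts are the bounds on the variational objective and the matching universal schemes.

## 3 Bootstrap ensembles

Let $\theta$ have prior $\mu$, and let $X=f(\theta)\in\mathbb R^n$ collect the model outputs at the $n$ training inputs. We assume only that $f$ is measurable and that $V=\mathrm E\|X-\mathrm EX\|^2$ is finite. The upper bounds hold for any prior, and all the lower bounds use a centered isotropic Gaussian prior.

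We scale the labels so that the likelihood has unit variance. The clean and perturbed labels are
$$Y=X+\xi,\qquad Z=Y+\sqrt\rho\,\zeta,$$
where $\xi,\zeta$ are independent standard Gaussian vectors and $\rho>0$ is fixed. Put $v=1+\rho$. The setting of [1] is $\rho=1$. We write $\varphi_s$ for the density of $\mathcal N(0,sI_n)$, $p(y)$ for the density of $Y$, and $p_y$ for the posterior given $Y=y$.

**Bootstrap schemes.** A *scheme* is any Markov kernel $Q(d\theta'\mid z)$. It may depend on the model and the inputs, but it sees the labels only through $Z$. The law of a particle, which is the limit of an infinite ensemble, is
$$q_y=\int Q(\cdot\mid z)\,\varphi_\rho(z-y)\,dz .$$
Algorithm 1 of [1], stopped at any time, is a scheme. Methods whose training also consults the clean labels, or whose particles interact, are not. We write $X'=f(\theta')$ and define
$$D(Q)=\mathrm E\,\mathrm{KL}[q_Y\|p_Y],\qquad D_*=\inf_QD(Q),\qquad D_0=\mathrm E\,\mathrm{KL}[\mu\|p_Y].$$
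Thus $D(Q)$ is the expected gap in the evidence lower bound, with labels drawn from the model itself.

Two identities are used throughout. Since $dp_y/d\mu=\varphi_1(y-f(\theta))/p(y)$,
$$D(Q)=\mathrm E\,\mathrm{KL}[q_Y\|\mu]+\tfrac12\mathrm E\|Y-X'\|^2-\tfrac n2-I(\theta;Y),\tag{1}$$
where $I$ is mutual information. In particular $D_0=V-I(\theta;Y)$. Gaussian conditioning gives
$$Y=(\rho X+Z)/v+N,\tag{2}$$
where $N\sim\mathcal N(0,\frac\rho vI_n)$ is independent of $(\theta,Z,\theta')$.

**Example – A single ReLU.** Take $n=1$, $\mu=\mathcal N(0,1)$ and $f(\theta)=\theta_+$. The algorithm of [1] draws $\tilde\theta\sim\mu$ and minimizes $(Z-\theta_+)^2+(\theta-\tilde\theta)^2$. If $0<\tilde\theta<-Z$, this loss strictly decreases on $\theta<0$ and strictly increases on $\theta>0$. That event has positive probability for every $y$. So the converged ensemble has an atom at $0$ and infinite divergence, although $D_0$ is finite. Such atoms are familiar from nonsmooth regularization [15].

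The argument of [1] misses this because it treats a particle as independent of its own perturbation. We use no theorem of [1].

## 4 Analysis of bootstrap schemes

We first prove a guarantee for all models and then show that it is optimal. Reweighting is treated last.

### 4.1 A guarantee for every model

For $P\ge0$ put $a=P/(P+v)$ and
$$\Lambda(P)=P-\tfrac12\log\Big(1+\frac Pv\Big),\qquad \Psi(P)=\rho a-\tfrac12\log\Big(1+\frac{\rho a}v\Big).$$
We will often use
$$a(P+1)=P-\rho a,\qquad P-a^2(P+1)=a(v+\rho a).\tag{3}$$
Both $\Lambda$ and $\Psi$ vanish at $0$, and
$$\Lambda'=1-\frac1{2(v+P)},\qquad\Psi'=\frac{\rho v}{(P+v)^2}\Big(1-\frac1{2(v+\rho a)}\Big).$$
Since $\rho a\le P$, we have $0<\Psi'\le(\rho/v)\Lambda'$. Hence $F=\Psi\circ\Lambda^{-1}$ is increasing on $[0,\infty)$, with slope at most $\rho/v$ and limit $c_\rho=\rho-\frac12\log(1+\rho/v)$.

**Theorem 1.** *For every model, the scheme $Q^\circ(d\theta\mid z)\propto\varphi_v(z-f(\theta))\,\mu(d\theta)$ satisfies*
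$$D(Q^\circ)\le nF(D_0/n)\le\min\Big\{\frac{\rho}{1+\rho}D_0,\ c_\rho n\Big\}.$$
*It also satisfies $D(Q^\circ)\le n\Psi(V/n)$.*

*Proof.* Shift the labels so that $\mathrm EX=0$, and let $P=V/n$. The case $P=0$ is trivial. Put
$$b=\frac{\mathrm E\|X-\mathrm E[X|Z]\|^2}{nv},\qquad\Delta=I(\theta;Y)-I(\theta;Z)\ge0 .$$
Comparison with the linear estimator $aZ$ gives $b\le a$.

Given $Z$, the particle $\theta'$ is an independent copy of $\theta$. So $\mathrm E\langle X',Z\rangle=nP$ and $\mathrm E\langle X',X\rangle=n(P-vb)$. By (2),
$$\mathrm E\langle X',Y\rangle=n(P-\rho b).$$
Since $\theta'\sim\mu$ and $Y\to Z\to\theta'$ is a Markov chain,
$$\mathrm E\,\mathrm{KL}[q_Y\|\mu]=I(\theta';Y)=I(\theta;Z)-I(\theta';Z\mid Y).$$
Substituting into (1) gives
$$D(Q^\circ)=n\rho b-I(\theta';Z\mid Y)-\Delta.\tag{4}$$

The middle term measures how much a particle remembers of its own perturbation. To bound it, let $W=X'-aY$ and $r=a(v+\rho a)$. Then $\mathrm E\langle W,Z-Y\rangle=n\rho b$. By $b\le a$ and (3),
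$$\mathrm E\|W\|^2=n\big[P-2a(P-\rho b)+a^2(P+1)\big]\le nr .$$
So $(\rho b/r)W$ predicts $Z-Y$ with mean squared error at most $n\rho(1-\rho b^2/r)$. The vector $Z-Y$ is Gaussian and independent of $Y$. The Gaussian maximum entropy bound therefore gives
$$I(\theta';Z\mid Y)=I(\theta',Y;\,Z-Y)\ge-\tfrac n2\log(1-\rho b^2/r).$$

On $[0,a]$, the function $b\mapsto\rho b+\frac12\log(1-\rho b^2/r)$ has derivative at least $\rho-\rho/v>0$. Its value at $a$ is $\Psi(P)$. Thus (4) yields $D(Q^\circ)\le n\Psi(P)-\Delta$.

Finally, $I(\theta;Z)\le\frac n2\log(1+P/v)$, so $D_0\ge n\Lambda(P)-\Delta$. As $F$ is increasing with slope below one,
$$D(Q^\circ)\le nF\Big(\frac{D_0+\Delta}n\Big)-\Delta\le nF(D_0/n).\qquad\blacksquare$$

### 4.2 Optimality for ReLU networks

Consider first a *code model*. Its parameter $J$ is uniform on $\{1,\dots,M\}$, its output is $X=c_J$, and all codewords have $\|c_j\|^2=\mathcal E$. A particle is an index $J'$.

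**Lemma 1.** *Let $T\ge0$ and $\kappa\in[0,1]$. For a scheme $Q$, put $\varepsilon=\Pr(J'=J\text{ or }\langle X',Y\rangle>T)$. Then*
$$D(Q)\ge\mathcal E-\mathrm E\log\Big(1+e^{(1-\kappa)T}\sum_{j\ne J}e^{\kappa\langle c_j,Y\rangle}\Big)-\sqrt\varepsilon\,\Big(\mathcal E+\log M+2\sqrt{\mathcal E\log 2M}\Big).$$

*Proof.* In (1), the first term is $\log M-H(J'\mid Y,J)$, and $I(J;Y)\le\log M$. Hence
$$D(Q)\ge\mathcal E-\mathrm E\langle X',Y\rangle-H(J'\mid Y,J).$$
Set $u(j)=\langle c_j,Y\rangle$ if $j\ne J$ and $\langle c_j,Y\rangle\le T$. Set $u(j)=-\log M$ otherwise. The Gibbs inequality gives
$$\mathrm E\,u(J')+H(J'\mid Y,J)\le\mathrm E\log\sum_je^{u(j)},$$
which is at most the logarithmic term in the statement.

The difference $\langle X',Y\rangle-u(J')$ vanishes outside an event of probability $\varepsilon$. It is always at most $\mathcal E+\log M+\max_j|\langle c_j,\xi\rangle|$. Now apply Cauchy–Schwarz and the standard bound $\mathrm E\max_{j\le M}g_j^2\le4\log2M$ for standard normal variables $g_j$. $\blacksquare$

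We apply the lemma to codes that are slightly too large to be decoded from $Z$, but can be decoded from $Y$.

**Theorem 2.** *There are one-hidden-layer ReLU networks, whose only trainable parameter is a shared bias with Gaussian prior, with the following properties as $n\to\infty$.*

*(a) With four hidden units, $D_0\sim(1+2\rho)\log n$ and $D_*/D_0\to\rho/(1+\rho)$.*

*(b) For any prescribed $\ell>0$, with unrestricted width, $D_0/n\to\ell$ and $D_*/n\to F(\ell)$.*

*Proof.* Appendix A.1 realizes any code model by a ReLU network with arbitrarily small loss. Part (a) uses orthogonal codewords (Appendix A.2), and part (b) uses random spherical codewords (Appendix A.3). $\blacksquare$

Letting $\ell\to\infty$ in (b) shows that $c_\rho$ is optimal.

**Example – Toy ReLU network.** The network in (a) detects a location. Its input is an interval $x=(x^{(1)},x^{(2)})$, and
$$f(x;\theta)=\sqrt{\mathcal E}\,\big[s_\tau(\theta-x^{(1)})-s_\tau(\theta-x^{(2)})\big],\qquad s_\tau(u)=\frac{(u+\tau)_+-u_+}{\tau},$$
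with $\tau$ small. The training inputs are $n$ adjacent intervals of nearly equal prior mass. For $\rho=1$ we take $\mathcal E\sim4\log n$. The prior then has divergence about $3\log n$, and no scheme gets below $(1.5-o(1))\log n$.

### 4.3 Smooth networks

The obstruction needs neither kinks nor frozen weights. Consider the product network
$$f(x;\theta)=A\prod_{l=1}^L\langle w_l,x^{(l)}\rangle,\qquad\theta=(w_1,\dots,w_L)\sim\mathcal N(0,I_{dL}),$$
where $A$ is a scale constant. The training inputs are all $d^L$ tuples of standard basis vectors. The output is affine in each single parameter, so its Hessian trace is zero everywhere.

**Theorem 3.** *For every $\epsilon>0$ there are product networks, with arbitrarily large $D_0$, such that*
$$D_*\ge\Big(\frac\rho{1+2\rho}-\epsilon\Big)D_0 .$$

*Proof.* We choose $A$ so that $\mathrm E[X|Z]$ is negligible, while $I(\theta;Y)$ is only about $V/(2v)$. Identity (1) then gives the bound. Appendix B has the details. $\blacksquare$

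### 4.4 Reweighting the particles

One can try to repair an ensemble afterwards, using the clean labels to reweight or reject particles [5, 6]. Let $\lambda\in(0,1)$ solve $1-\lambda^2=\rho\lambda$, and put
$$\gamma=\frac12\log\frac1\lambda-\frac{1-\lambda}{2(1+\lambda)} .$$
For $\rho=1$, the number $1/\lambda$ is the golden ratio and $e^\gamma=1.130\ldots$.

**Theorem 4.** *(a) Take any model, any $t>0$ and any $k\ge e^{\gamma n+2t\sqrt n}$. Draw $k$ particles from the scheme $Q(\cdot\mid z)=p_z$, using independent perturbations. There are explicit weights for which the law $\hat q_Y$ of a resampled particle satisfies*
$$\mathrm E\,\mathrm{TV}(\hat q_Y,p_Y)\le12/t^2+e^{-t\sqrt n}.$$

*(b) For every $\epsilon>0$ there are ReLU networks, of the kind used in Theorem 2, with the following property. Generate $k\le e^{(\gamma-\epsilon)n}$ particles by any schemes, and return one of them by any rule that may use $Y$. Then $\mathrm E\,\mathrm{TV}(\hat q_Y,p_Y)\to1$.*

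*Proof.* For (a), we construct weights whose logarithm has mean $\gamma n$ and variance at most $12n$ under the target law, whatever the model. For (b), we find a set that carries almost all the posterior mass but that every scheme hits with probability $o(e^{-(\gamma-\epsilon)n})$. See Appendix C. $\blacksquare$

## 5 Conclusions

Perturbing the labels has a variational cost that no choice of training can remove. In the setting of [1], the best universal guarantee is a halving of the initial divergence, capped at $0.798$ nats per label. A vanishing Hessian trace almost everywhere improves neither constant.

The upper bounds are averages over the labels, and their schemes need not be efficient. The lower bounds allow unlimited computation. The networks in Theorems 2(b) and 4(b) are exponentially wide, and we do not determine $D_*$ for ordinary fully trained multilayer perceptrons.

## A Proof of Theorem 2

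We use one standard fact. The cosine between a fixed vector and a uniform direction in $\mathbb R^n$, $n\ge3$, has density at most
$$\sqrt n\,(1-t^2)^{(n-3)/2},\qquad |t|<1.\tag{5}$$

### A.1 From codes to networks

Fix a code. Cut $\mathbb R$ at the prior quantiles $t_1<\dots<t_{M-1}$ into cells $I_1,\dots,I_M$ of mass $1/M$. Call $f_\delta$ a *$\delta$-approximation* if it equals $c_j$ on all but a fraction $\delta$ of the mass of each $I_j$, and $\|f_\delta\|\le B$ with $B$ independent of $\delta$.

**Lemma 2.** *As $\delta\to0$, $D_0(f_\delta)\to D_0(\mathrm{code})$ and $\liminf D_*(f_\delta)\ge D_*(\mathrm{code})$.*

*Proof.* Superscripts $\delta$ and $0$ refer to $f_\delta$ and to the code. For each $j$,
$$1-\delta\le\frac{\int_{I_j}\varphi_1(y-f_\delta)\,d\mu}{M^{-1}\varphi_1(y-c_j)}\le1+\delta e^{2B\|y\|+B^2}.$$
Let $e_\delta(y)$ be the logarithm of the ratio of the upper bound to the lower bound. Then $p^\delta(y)\ge(1-\delta)p^0(y)$ and $p^\delta_y(I_j)\le e^{e_\delta(y)}p^0_y(j)$.

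A scheme for $f_\delta$ induces a scheme for the code, which reports the cell of the particle. Call its law $\bar q_y$. By data processing,
$$\mathrm{KL}[q_y\|p_y^\delta]\ge\mathrm{KL}[\bar q_y\|p^0_y]-e_\delta(y).$$
The left side is nonnegative, so
$$D_*(f_\delta)\ge(1-\delta)\Big(D_*(\mathrm{code})-\int e_\delta\,p^0\Big).$$
The integral tends to $0$ by dominated convergence.

For $D_0=V-I(\theta;Y)$, the variance converges by boundedness. The entropy of $Y$ converges by dominated convergence, because $(2\pi)^{n/2}p^\delta(y)$ lies between $e^{-(\|y\|+B)^2/2}$ and $e^{-(\|y\|-B)_+^2/2}$. $\blacksquare$

To build the networks, take $\tau$ small and set $t_0=-1/\tau$, $t_M=1/\tau$. Use scalar inputs $x_i=4i/\tau$ and the network $f(x;\theta)=g(x+\theta)$, where
$$g(u)=\sum_{i,j}c_{j,i}\big[s_\tau(u-x_i-t_{j-1})-s_\tau(u-x_i-t_j)\big].$$
The brackets are nonnegative and sum to at most one. The output vector equals $c_j$ on $I_j$, except when $|\theta|>1/\tau$ or $\theta$ is within $\tau$ of one of $t_0,\dots,t_M$. So this is a $\delta$-approximation, with $\delta\to0$ as $\tau\to0$.

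For the code $c_j=\sqrt{\mathcal E}\,e_j$, the same holds for the four-unit network of Section 4.2 with inputs $(t_{i-1},t_i)$. By Lemma 2 and Theorem 1, it suffices to compute $D_0$ and bound $D_*$ from below for codes.

### A.2 Orthogonal codewords

Let $M=n$ and $c_j=\sqrt{\mathcal E}\,e_j$, where $\mathcal E$ solves $\log n=\mathcal E/(2v)+\mathcal E^{3/4}$. Thus $\mathcal E\sim2v\log n$.

The maximum of $n$ standard normals is below $\sqrt{2\log n}$ with probability tending to one. Since $v>1$, the largest coordinate of $Y$ identifies $J$ with probability tending to one. Fano's inequality gives $I(J;Y)\sim\log n$, so
$$D_0\sim\mathcal E\Big(1-\frac1{2v}\Big)\sim(1+2\rho)\log n .$$

No scheme identifies $J$. Let $R(x,z)=\varphi_v(z-x)/\varphi_v(z)$. Then $\log R(X,Z)$ has law $\mathcal N(\mathcal E/2v,\ \mathcal E/v)$. So the event $G=\{R(X,Z)\le ne^{-\mathcal E^{2/3}}\}$ has probability tending to one, while
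$$\Pr(J'=J,\,G)\le\frac1n\sum_j\int Q(j\mid z)\,ne^{-\mathcal E^{2/3}}\varphi_v(z)\,dz=e^{-\mathcal E^{2/3}}.$$

When $J'\ne J$, we have $\langle X',X\rangle=0$ and $\langle X',Z\rangle\le\sqrt{\mathcal E}\max_{j\ne J}Z_j$. The last quantity is at most $(1+o(1))\mathcal E$ with probability tending to one. Fix $\eta>0$ and put $T=(1/v+\eta)\mathcal E$. By (2), the number $\varepsilon$ in Lemma 1 tends to zero uniformly over schemes.

Take $\kappa=1/v$. Then $\mathrm E\sum_{j\ne J}e^{\kappa\langle c_j,Y\rangle}\le ne^{\mathcal E/(2v^2)}$. Apply Lemma 1 and Jensen's inequality, and let $\eta\to0$:
$$\liminf\frac{D_*}{\mathcal E}\ge1-\Big(1-\frac1v\Big)\frac1v-\frac1{2v}-\frac1{2v^2}=\frac\rho v\Big(1-\frac1{2v}\Big).$$
This proves (a).

### A.3 Spherical codewords

Let $P=\Lambda^{-1}(\ell)$ and $C=\frac12\log(1+P/v)=-\frac12\log(1-a)$. Draw $M=\lceil e^{nC+n^{3/4}}\rceil$ independent codewords uniformly from the sphere of radius $\sqrt{nP}$. Probabilities now include this draw, and the scheme may depend on the code. The codewords other than $c_J$ are independent of $(X,Y,Z)$.

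**Step 1: nearest codewords.** Fix $\eta>0$. By (5) and a union bound, with probability tending to one no $c_j$ with $j\ne J$ has cosine above $\sqrt a+\eta$ with $Y$ or with $Z$. The cosine of $X$ with $Z$ tends to $\sqrt a$, and $\|Z\|^2/n\to P+v$. Hence, in probability,
$$\max_j\langle c_j,Z\rangle\le nP+o(n).\tag{6}$$

The cosine of $X$ with $Y$ tends to $\sqrt{P/(P+1)}>\sqrt a$, so $J$ can be decoded from $Y$. The average codeword has expected squared norm $nP/M\to0$. By Fano's inequality, $D_0/n\to P-C=\ell$ in probability over the code.

**Step 2: no particle correlates with $X-aZ$.** Let $R(x,z)=\varphi_v(z-x)/\varphi_{P+v}(z)$ and $G=\{(x,z):R(x,z)\le Me^{-n^{2/3}}\}$. Since $\log R(X,Z)=nC+O(\sqrt n)$ in probability, $(X,Z)\in G$ with probability tending to one. Define
$$S(z)=\frac1M\sum_jR(c_j,z)\,1_G(c_j,z)\,(c_j-az)(c_j-az)^\top .$$
For every code and every scheme,
$$\mathrm E\big[\langle X-aZ,X'\rangle^2\,1_G(X,Z)\mid\text{code}\big]\le nP\int\|S(z)\|_{\rm op}\,\varphi_{P+v}(z)\,dz.\tag{7}$$

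Let $\bar S(z)$ be the mean of $S(z)$ over codes. By independence of the codewords and the definition of $G$,
$$\int\mathrm E\|S-\bar S\|_{\rm F}^2\,\varphi_{P+v}\le e^{-n^{2/3}}\,\mathrm E\|X-aZ\|^4\to0 .$$
The matrix $\bar S(z)$ is positive semidefinite and invariant under orthogonal maps fixing $z$. It therefore has one eigenvalue along $z$ and one of multiplicity $n-1$. Hence
$$\int\|\bar S\|_{\rm op}\,\varphi_{P+v}\le\mathrm E\frac{\langle X-aZ,Z\rangle^2}{\|Z\|^2}+\frac{\mathrm E\|X-aZ\|^2}{n-1}=o(n).$$
The last step holds because $\langle X-aZ,Z\rangle/n\to0$ in probability and $\|X-aZ\|^2/n$ is uniformly integrable. So the right side of (7), which does not involve the scheme, has mean $o(n^2)$.

With (6), this gives $\langle X,X'\rangle\le naP+o(n)$ in probability. In particular $J'\ne J$ with probability tending to one. By (2),
$$\langle X',Y\rangle\le nT_0+o(n),\qquad T_0=\frac{\rho aP+P}v=a(P+1).$$
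Take $T=n(T_0+\eta)$. Then the number $\varepsilon$ in Lemma 1 is bounded, for all schemes, by a single function of the code whose mean tends to zero.

**Step 3: counting wrong codewords.** Put $\kappa=1/(v+\rho a)$ and $t_*=T_0/\sqrt{P(P+1)}$. By (3),
$$1-t_*^2=\frac{v+\rho a}{P+v},\qquad\frac{t_*}{1-t_*^2}=\kappa\sqrt{P(P+1)} .$$
Let $\beta=\kappa\sqrt{nP}\,\|Y\|$, so that $\mathrm E\big|\beta-nt_*/(1-t_*^2)\big|=O(\sqrt n)$. For $j\ne J$ we have $\kappa\langle c_j,Y\rangle=\beta t$, where the cosine $t$ obeys (5) given $Y$.

Bound the concave function $\beta t+\frac{n-3}2\log(1-t^2)$ by its tangent at $t_*$. The slope there has mean absolute value $O(\sqrt n)$. We obtain
$$\log\mathrm E\Big[\sum_{j\ne J}e^{\kappa\langle c_j,Y\rangle}\,\Big|\,Y\Big]\le n\Big[C+\kappa T_0+\tfrac12\log(1-t_*^2)\Big]+r_n(Y),\qquad\mathrm E|r_n|=o(n).$$
Here $C+\frac12\log(1-t_*^2)=\frac12\log(1+\rho a/v)$.

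By Step 2 and Jensen's inequality given $Y$, Lemma 1 provides a lower bound on $D_*$ whose mean over codes is at least
$$n\Big[P-T_0-\tfrac12\log(1+\rho a/v)-\eta\Big]-o(n)=n\big(\Psi(P)-\eta\big)-o(n).$$
By Theorem 1, this lower bound never exceeds $n\Psi(P)$. For large $n$, Markov's inequality shows that it is at least $n(\Psi(P)-3\eta)$ with probability at least one half. Choose such a code that also satisfies $|D_0/n-\ell|\le\eta$, and let $\eta\to0$ slowly. This proves (b). $\blacksquare$

## B Proof of Theorem 3

Let $d=L^2$, $\Gamma=dL\log L$ and $L\to\infty$. Fix $u\in(1,v)$ and choose $A$ so that $V=A^2d^L=u\Gamma$. Then
$$X=A\,w_1\otimes\dots\otimes w_L=\|X\|\,U,$$
where $U$ is a tensor product of independent uniform unit vectors and is independent of $\|X\|$. The ratio $\|X\|^2/V$ has mean $1$ and variance $(1+2/d)^L-1\to0$. Recall that for $h\le1$ the unit sphere of $\mathbb R^d$ has an $h$-net with at most $(3/h)^d$ points.

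**Step 1: an upper bound on information.** Round each factor of $U$ to a net with $h=1/(\sqrt L\log L)$, obtaining $\hat U$. Then $\langle U,\hat U\rangle\ge(1-h^2/2)^L\to1$, and
$$I(\theta;Y)\le H(\hat U)+\tfrac12\mathrm E\|X-\sqrt V\hat U\|^2\le(\tfrac12+o(1))\Gamma .$$

**Step 2: a matching lower bound at noise variance $u$.** Let $Y_u=X+\sqrt u\,\xi$, and let $U''$ be an independent copy of $U$. The overlap $\langle U,U''\rangle$ is a product of independent cosines $t_1,\dots,t_L$.

Fix a small $\eta>0$. If the overlap is at least $\eta$, then $\sum_l(1-t_l^2)\le2\log(1/\eta)$. By (5) and the inequality of arithmetic and geometric means,
$$\Pr(\langle U,U''\rangle\ge\eta)\le(2\sqrt d)^L\Big(\frac{2\log(1/\eta)}L\Big)^{L(d-3)/2}=e^{-(1/2-o(1))\Gamma}.$$

Condition on a value of $\|X\|^2$ that is at least $(1-\eta)V$. Such values have probability tending to one. The event $\langle U,Y_u\rangle\ge(1-\eta)\|X\|$ then has probability tending to one. With $U''$ in place of $U$, its probability is at most
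$$e^{-(1/2-o(1))\Gamma}+e^{-(1-2\eta)^2(1-\eta)\Gamma/2}.$$
Apply data processing to this event and let $\eta\to0$:
$$I(\theta;Y)\ge I(\theta;Y_u)\ge I\big(U;Y_u\,\big|\,\|X\|\big)\ge(\tfrac12-o(1))\Gamma=\frac V{2u}-o(V).$$
Together with Step 1, this gives $D_0\sim(u-\frac12)\Gamma$.

**Step 3: $Z$ is useless for estimating $X$.** The I-MMSE formula [16] states that, for $X$ with finite second moment,
$$\frac d{ds}I(X;\sqrt sX+\xi)=\frac12\,\mathrm E\big\|X-\mathrm E[X\mid\sqrt sX+\xi]\big\|^2 .$$
The right side equals $\frac12(V-m(s))$, where $m(s)=\mathrm E\|\mathrm E[X\mid\sqrt sX+\xi]\|^2$ is nondecreasing. Step 2 gives $\int_0^{1/u}m(s)\,ds=o(V)$. Since $1/v<1/u$,
$$\mathrm E\|\mathrm E[X|Z]\|^2=m(1/v)=o(V).$$

**Step 4: the divergence.** As $D_0\le V$, we need only consider schemes with $D(Q)\le V$. For these, (1) shows that $\mathrm E\|X'\|^2<\infty$, and it becomes
$$D(Q)=\mathrm E\,\mathrm{KL}[q_Y\|\mu]+\tfrac V2-\mathrm E\langle X',Y\rangle+\tfrac12\mathrm E\|X'\|^2-I(\theta;Y).\tag{8}$$

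Let $\|\cdot\|_*$ denote the largest inner product with a unit rank-one tensor. Replacing the factors one at a time shows that $\|\xi\|_*$ is at most twice its maximum over a product of $1/(2L)$-nets. So $\mathrm E\|\xi\|_*^2=O(\Gamma)$, and hence $\mathrm E\|Y\|_*^2=O(V)$. Since $\langle X',Y\rangle\le\|X'\|\,\|Y\|_*$, equation (8) forces $\mathrm E\|X'\|^2=O(V)$. Step 3 then gives, uniformly over these schemes,
$$\mathrm E\langle X,X'\rangle=\mathrm E\langle\mathrm E[X|Z],X'\rangle=o(V).$$

By data processing and the Donsker–Varadhan inequality,
$$\mathrm E\,\mathrm{KL}[q_Y\|\mu]\ge I(\theta';\xi)\ge\mathrm E\big[\langle X',\xi\rangle-\tfrac12\|X'\|^2\big].$$
Inserting both estimates into (8) gives
$$D_*\ge\tfrac V2-I(\theta;Y)-o(V)=\Big(\frac{u-1}2-o(1)\Big)\Gamma .$$
Thus $\liminf D_*/D_0\ge(u-1)/(2u-1)$. This tends to $\rho/(1+2\rho)$ as $u\uparrow v$. $\blacksquare$

## C Proof of Theorem 4

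### C.1 Sufficiency

The labels, the perturbed labels and one particle have joint law
$$\mathbb P_1=p(y)\,\varphi_\rho(z-y)\,p_z(d\theta)\,dy\,dz .$$
Define a second law $\mathbb P_2$ as follows. Draw $\theta\sim\mu$, and let $Y-X$ and $Z-X$ be standard Gaussian vectors with coordinatewise correlation $\lambda$, independent of $\theta$. Under $\mathbb P_2$, both $(\theta,Y)$ and $(\theta,Z)$ have the Bayesian joint law. The weight is
$$\omega=\frac{d\mathbb P_2}{d\mathbb P_1}=\frac{p(z)\,\varphi_{1-\lambda^2}\big(y-f(\theta)-\lambda(z-f(\theta))\big)}{p(y)\,\varphi_\rho(z-y)} .$$

Using $1-\lambda^2=\rho\lambda$, we find that under $\mathbb P_2$
$$\log\omega=\log\frac{p(Z)}{p(Y)}-\frac n2\log\lambda-\frac12\chi+\frac\lambda{1+\lambda}\chi',$$
where $\chi$ and $\chi'$ each have the $\chi^2_n$ law. Given $\theta$, the variables $\log p(Y)$ and $\log p(Z)$ have the same mean. Hence $\mathrm E_2\log\omega=\gamma n$.

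The Gaussian Poincaré inequality gives
$$\mathrm E\,\mathrm{Var}(\log p(Y)\mid\theta)\le\mathrm E\|\nabla\log p(Y)\|^2=\mathrm E\|\mathrm E[\xi|Y]\|^2\le n .$$
So $\log(p(Z)/p(Y))$ has standard deviation at most $2\sqrt n$. Each of the two chi-squared terms contributes at most $\sqrt{n/2}$. Thus $\mathrm{Var}_2(\log\omega)\le12n$.

Select particle $i$ with probability proportional to $\omega_i$. The two laws have the same $Y$-marginal, so $\mathrm E_1[\omega\mid Y]=1$. At a point $(y,z,\theta)$ of weight $\omega$, the selected triple has density with respect to $\mathbb P_2$ equal to
$$\mathrm E\Big[\frac k{\omega+\omega_2+\dots+\omega_k}\,\Big|\,Y=y\Big]\ge\frac k{\omega+k},$$
by Jensen's inequality. Therefore
$$\mathrm E\,\mathrm{TV}(\hat q_Y,p_Y)\le\mathrm E_2\frac\omega{\omega+k}\le\mathbb P_2(\log\omega>\gamma n+t\sqrt n)+e^{-t\sqrt n}.$$
Chebyshev's inequality proves (a).

### C.2 Necessity

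We may assume $\epsilon<\gamma$. Fix a large $P$ and a small $\eta>0$. Take $M=\lceil P^{n/2}\rceil$ codewords on the sphere of radius $\sqrt{nP}$. Since $1-1/P<P/(P+1)$, the argument of Step 1 in Appendix A.3 gives a code and a decoder $\hat\jmath$ with $\Pr(\hat\jmath(Y)=J)\to1$.

Let $H_y=\{\hat\jmath(y)\}$ if $p_y(\hat\jmath(y))\ge\frac12$ and $\|y-c_{\hat\jmath(y)}\|^2\ge(1-\eta)n$. Let $H_y$ be empty otherwise. Then $\mathrm E\,p_Y(H_Y)\to1$. For any scheme, $J$ and $J'$ are independent given $Y$, so
$$\mathrm E\,q_Y(H_Y)\le2\Pr\big(J'=J,\ \|\xi\|^2\ge(1-\eta)n\big).\tag{9}$$

Put $s=1+\lambda$, $w=s+\rho=1+1/\lambda$ and $K(x)=\frac12(\log x+1/x-1)$. Direct substitution gives $K(w)-K(s)=\gamma$. For $x>1$,
$$\frac{\varphi_x(u)}{\varphi_1(u)}=\exp\Big(-nK(x)+\tfrac12(1-1/x)(\|u\|^2-n)\Big).\tag{10}$$
On the event in (9), this gives $\varphi_1(\xi)\le e^{nK(s)+\eta n/2}\varphi_s(\xi)$. Convolving with the perturbation yields
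$$\mathrm E\,q_Y(H_Y)\le2e^{nK(s)+\eta n/2}\,\frac1M\sum_j\int Q(j\mid z)\,\varphi_w(z-c_j)\,dz .\tag{11}$$

Use (10) when $\|u\|^2\le n$, and the monotonicity of $\varphi_w$ in $\|u\|$ otherwise. This gives
$$\varphi_w(u)\le e^{-nK(w)}\big[\varphi_1(u)+(2\pi e)^{-n/2}\big].$$
Choose $b$, depending only on $\rho$, so that $\varphi_w$ has mass at most $e^{-nK(w)}$ outside radius $b\sqrt n$. Split the integrals in (11) at the centered ball of radius $(\sqrt P+b)\sqrt n$. Its volume is at most $(2\pi e)^{n/2}(\sqrt P+b)^n$. Since $\sum_jQ(j\mid z)=1$,
$$\mathrm E\,q_Y(H_Y)\le2e^{-\gamma n+\eta n/2}\big[2+(1+b/\sqrt P)^n\big].$$
For large $P$ and small $\eta$, this is eventually below $e^{-(\gamma-\epsilon/2)n}$.

Now replace the code by a ReLU $\delta$-approximation with $\delta=e^{-\gamma n}$, and replace indices by their cells. The law of $(\theta,Y)$ changes by at most $\delta$ in total variation. So $\mathrm E\,p_Y(H_Y)=\Pr(\theta\in H_Y)$ and $\mathrm E\,q_Y(H_Y)$ each change by at most $\delta$.

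By a union bound, with probability tending to one none of $e^{(\gamma-\epsilon)n}$ particles lies in $H_Y$. The posterior mass of $H_Y$ tends to one in mean, which proves (b). $\blacksquare$
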